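# Eventful Bandits without a Perfect Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search engine receives many hints that the best result for a query has changed, and none of them is reliable. Syed, Slivkins and Mishra showed how a bandit algorithm can use such hints when some classifier identifies every change without error. They left approximate and probabilistic prediction open. We resolve both cases up to polylogarithmic factors. Our algorithm competes with the best restart rule in hindsight and makes no assumption on the size, spacing or predictability of the changes. With $n$ arms, $T$ rounds and a class of Littlestone dimension $d$, learning the rule adds $\tilde O(\sqrt{nTd})$ to the regret, and this term is necessary for every class with $d\ge2$. When contexts give only the probability of a change, we determine the optimal regret for every sequence of probabilities. The algorithm attains this regret, plus an unavoidable learning term, without knowing the map from contexts to probabilities.

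## 1 Introduction

A surge of traffic for the query "mercury" may mean that users now want a story about a spacecraft. It may also mean nothing, and some changes of intent come with no surge at all. A search engine must decide which signals justify exploring its results again. Its only evidence is the clicks on the results it displays.

Syed, Slivkins and Mishra [17] modeled this task as the *eventful bandit problem*. Click probabilities change in $k$ unknown rounds, called *events*, and each round comes with a *context*. They assume that some concept in a known class $\mathcal F$ is positive on exactly the contexts of events. They also assume that events are large and far apart. Their algorithm has regret roughly $(k+d_{\mathcal F})\frac n\Delta\log T$, where $\Delta$ is the minimum suboptimality of an arm and $d_{\mathcal F}$ is a parameter called the diameter.

They identify the perfect oracle as the main theoretical drawback of their approach. Their classifier must never overlook an event, and one wrong label can damage it permanently. Without the oracle, the available guarantees ignore the contexts and are of order $\sqrt{nkT}$. This paper determines how much imperfect contexts are worth.

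**Contributions.** We give a meta-algorithm whose regret, on any sequence of click probabilities, is within a factor $O(\log^2 (nT))$ of the cost of the best combination of restart rules (Theorem 1). The cost accounts for restarts, for time spent with outdated information, and for the description length of the combination. It leads to three results.

*Approximate prediction.* Let $\mathcal F$ have Littlestone dimension $d$. Simultaneously for every $f\in\mathcal F$, the regret is

$$\tilde O\Big(\tfrac n\Delta\,(k+\mathrm{FP}_f)+\sqrt{nT(1+d+\mathrm{FN}_f)}\Big),$$

where $\mathrm{FP}_f$ and $\mathrm{FN}_f$ count the false positives and false negatives of $f$ (Theorem 2). A late prediction can instead be charged its delay. For i.i.d. contexts, the VC dimension replaces $d$. For example, take $n,d,\Delta$ constant, with $\sqrt T$ events, $\sqrt T$ false positives and a few false negatives. The guarantee of [17] does not apply, the context-free bound is $T^{3/4}$, and ours is $\tilde O(\sqrt T)$.

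*Probabilistic prediction.* Suppose an event occurs in round $t$ with probability at most $\lambda_t$. For every sequence $\lambda$, the optimal regret $R^*(\lambda)$ equals the value of an explicit scheduling problem, up to logarithmic factors (Theorem 3). If $\lambda_t=h(x_t)$ for an unknown $h$ in a class $\mathcal H$, we obtain regret $\tilde O(R^*(\lambda)+\sqrt{nT\log|\mathcal H|})$, and we allow the model to be misspecified (Theorem 4).

*The price of learning.* For every class of Littlestone dimension $d\ge2$, the term $\sqrt{nTd}$ is necessary up to logarithmic factors. This holds even if the only errors are false positives (Theorem 5).

## 2 Related Work

The closest work is [17], from which we take the problem and the idea of training a classifier by comparing two runs of a bandit algorithm. When their assumptions hold and the diameter is small, their bound is better than ours. Theorem 5 shows that their logarithmic learning cost cannot survive an imperfect oracle.

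Without contexts, regret $\tilde O(\sqrt{nkT})$ is achievable with knowledge of $k$ [4] and without it [5]. Zhang [20] recently extended the latter result to oblivious adversarial rewards. We borrow random checks at several scales from [5, 18], and a checking rate that grows with the number of detections from [5]. The refinements in [1, 16], which count only switches of the best arm, are not implied by our results. Min and Russo [14] bound Bayesian regret by the rate at which the best arm changes. General methods for combining bandit algorithms [2] could be applied to restart rules, but their overhead is polynomial in the number of rules. Ours is logarithmic.

Our weight update is a cost-sensitive version of Winnow [13], and our layered elimination follows [3]. One-sided feedback and rates of order $\sqrt{dT}$ also appear in apple tasting [11, 15]. There a query reveals the label of one example. Here it reveals, at best, that something changed since the previous query.

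The scheduling problem in Theorem 3 is a variant of TCP acknowledgment, and our greedy schedule follows Dooly, Goldman and Scott [8]. Square-root rules for inspection go back at least to Keller [12]. Busa-Fekete et al. [7] derive optimal web crawling policies for noisy change signals in a Poisson model with given parameters. Our lower bounds build on the hidden-change arguments of [10, 17].

## 3 Problem Formulation and Preliminaries

There are $n\ge2$ arms and $T\ge2$ rounds. In round $t$ the algorithm sees a context $x_t\in\mathcal X$ and plays an arm $i_t$. It then observes a click $r_t\in\{0,1\}$ with conditional mean $p_t(i_t)$. The vectors $p_1,\dots,p_T$ are arbitrary but chosen before play. If they are random, we condition on them. We put $p_0=p_1$. An *event* is a round with $p_t\ne p_{t-1}$, and $k$ is the number of events.

Let $\Delta_t(a)=\max_{a'}p_t(a')-p_t(a)$. The *regret* is the random variable $R=\sum_t\Delta_t(i_t)$. Throughout, $\Delta\in(0,\frac14]$ is a lower bound on all positive values of $\Delta_t(a)$. The algorithm knows $n$ and $T$, but not $k$ or $\Delta$. The notation $\tilde O$ hides powers of $\log(nT)$.

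A *trigger* is a rule that either fires or stays silent at the start of each round. It may use the current context and the entire past, including clicks. The algorithm is given a finite set $U$ of triggers, with positive prior weights $\pi(u)$ summing to at most 1. For $S\subseteq U$ we use the following notation.

| Symbol | Meaning |
|---|---|
| $F(S)$ | number of firings, summed over the members of $S$ |
| $D(S)$ | description length $\sum_{u\in S}\log_2(2/\pi(u))$ |
| $\sigma_S(t)$ | last round $\le t$ in which a member of $S$ fired, or 0 if there is none |

**Definition 1.** Fix a scale $\epsilon>0$ and write $\gamma_t(a)=\min(\Delta_t(a),\epsilon)$. An interval is *$\epsilon$-calm* if $\|\gamma_s-\gamma_t\|_\infty\le\epsilon/32$ for all $s,t$ in it. Round $t$ is *$\epsilon$-stale* for $S$ if $[\sigma_S(t),t]$ is not $\epsilon$-calm. Let $\mathrm{Stale}_\epsilon(S)$ be the number of such rounds, and define

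$$\mathrm{Cost}_\epsilon(S)=\frac n\epsilon\,F(S)+\epsilon\,\mathrm{Stale}_\epsilon(S)+\sqrt{nT(1+D(S))}.$$

The first two terms describe an algorithm that relearns the arms to accuracy $\epsilon$ whenever $S$ fires. The third is the price of finding $S$. Round $t$ can be stale only if $(\sigma_S(t),t]$ contains an event.

## 4 Bandit with Triggers

Three obstacles arise when no trigger is perfect. A change discovered late cannot be traced to a particular context. A trigger that catches real changes may fire too often to be worth following. Finally, a long search for a small change is expensive if a large change occurs during it.

We handle the first by rewarding all triggers that fired since the last check. We handle the second by charging triggers a small fee for each restart they cause. For the third, we run one learner per scale and give priority to the coarser scales.

### 4.1 The meta-algorithm

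Let $\ell=\lceil\ln(8nT^2)\rceil$ and $J=\lceil\log_{16}T\rceil$. For each *level* $j=1,\dots,J$, set

$$\epsilon_j=4^{-j},\qquad M_j=2^{12}n\ell/\epsilon_j^2,\qquad N_j=\lceil T/M_j\rceil .$$

Level $j$ divides time into $N_j$ consecutive *blocks* of length $M_j$, the last possibly incomplete. These partitions are nested, and $N_J=1$.

Some blocks are *tests*. In each round the algorithm plays uniformly from a set $Y_t$ of arms. After a complete test $b$ at level $j$, let $Y_b=\bigcap_{t\in b}Y_t$ and $\hat p(a)=M_j^{-1}\sum_{t\in b}|Y_t|\,r_t\mathbf 1\{i_t=a\}$. The test returns the *guess*

$$g(a)=\min\Big(\epsilon_j,\ \max_{a'\in Y_b}\hat p(a')-\hat p(a)\Big)\ \text{ for }a\in Y_b,\qquad g(a)=\epsilon_j\ \text{ otherwise.}$$

**Algorithm BWT ("Bandit with Triggers").** Level $j$ keeps its latest guess $g_j$, weights $w_j$, a set $P_j$ of pending triggers, and a counter $K_j$. Initially $w_j=\pi$, $P_j=\emptyset$ and $K_j=0$. In round $t$:

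1. Add the triggers that fire to every $P_j$.
2. For each level $j$ at which a block other than the first begins, toss a coin with heads probability $q=\sqrt{(K_j+\ell)/(N_j+\ell)}$.
   - If $\sum_{u\in P_j}w_j(u)\ge1$, call an **alarm** and multiply $w_j(u)$ by $1-q/2$ for all $u\in P_j$.
   - Otherwise, if the coin is heads, call an **audit** and save $P'_j\leftarrow P_j$.
3. Let $j'$ be the largest level that made a call. Take $j'=J$ if $t=1$, and $j'=0$ if $t>1$ and there was no call. For every $j\le j'$, declare the block beginning now a test and empty $P_j$.
4. Let $j_t$ be the smallest level whose current block is a test. Start with all arms. For $j=1,\dots,j_t-1$ in order, discard the arms with $g_j(a)>\epsilon_j/2$, skipping any level that would discard all remaining arms. Play uniformly from the resulting set $Y_t$.
5. For each level $j$ that completes a test, compute the new guess $g$. If that level called an audit for this block and $\|g-g_j\|_\infty>\epsilon_j/4$, record a **miss**: increment $K_j$ and double $w_j(u)$ for all $u\in P_j'$. In all cases set $g_j\leftarrow g$.

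Level $J$ is always in a test, so $j_t$ is defined. Apart from evaluating the triggers, a round takes time $O((n+|U|)\log T)$.

### 4.2 Provable guarantees

Let $j^*$ be the largest $j\le J$ with $\epsilon_j\ge\Delta/4$.

**Theorem 1.** *For every instance and every set of triggers, with probability at least $1-1/T$, the regret of BWT satisfies*

$$R\le O(\log^2(nT))\cdot\max_{j\le j^*}\ \min_{S\subseteq U}\ \mathrm{Cost}_{\epsilon_j}(S).$$

*Remark.* The set $S$ is chosen in hindsight and may differ between scales. The algorithm competes with all $2^{|U|}$ unions of triggers in time linear in $|U|$. For instance, a trigger can be a threshold on one query feature, a change detector run on the clicks, or a trained classifier.

*Overview of the proof.* We charge each round to the coarsest level that is testing or holds a wrong guess. At one level, an audit exposes a wrong guess with probability $q$. An alarm spends at least $q/2$ units of weight, and only misses create weight. So both wrong blocks and alarms are bounded by about $1/q$ per miss. A miss either doubles the weight of a member of $S$, or occurs in a block that $S$ also handles badly. Such blocks are audited with probability only $q$, which cancels the factor $1/q$.

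*Full proof.* We begin with the probabilistic estimates. Consider a level with scale $\epsilon$ and a block $b=[t,e]$ other than its first. Let $q_b$ be the heads probability of its coin, and let $\xi_b$ indicate heads.

- Call $b$ *dirty for $S$* if $[\sigma_S(t),e]$ is not $\epsilon$-calm.
- Call $b$ *exposed* if it is complete and $\epsilon$-calm, its level calls no alarm, and the guess $g$ held at its start satisfies $\|g-\gamma_s\|_\infty>3\epsilon/8$ for some $s\in b$.

Both properties are determined before the coin is tossed, because the vectors $p_s$ are fixed. A bar will denote an average over a block. We claim that with probability at least $1-1/T$, the following hold at every level:

$$|\hat p(a)-\bar p(a)|\le\epsilon/32\quad\text{for every complete test }b\text{ and }a\in Y_b,\tag{1}$$

$$\sum_{b'\le b,\ \text{exposed}}q_{b'}\le2\sum_{b'\le b,\ \text{exposed}}\xi_{b'}+2\ell\quad\text{for every }b,\tag{2}$$

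$$\sum_b\xi_b\le2\sum_bq_b+\ell,\tag{3}$$

$$\sum_{b\text{ dirty for }S}\xi_b\le2\sum_{b\text{ dirty for }S}q_b+D(S)+\ell\quad\text{for every }S.\tag{4}$$

For (1), the variables $\mathbf 1\{a\in Y_t\}\,(|Y_t|r_t\mathbf 1\{i_t=a\}-p_t(a))$ are martingale differences. Their absolute values and conditional variances are at most $n$. By Freedman's inequality [9], their sum over a block of length $M$ exceeds $y=M\epsilon/32$ in absolute value with probability at most $2\exp(-y^2/(2nM+2ny/3))\le2e^{-\ell}$. There are at most $T$ complete blocks over all levels.

For (2)–(4), both $e^{q_b/2-\xi_b}$ and $e^{\xi_b-2q_b}$ have conditional mean at most 1. By the maximal inequality for nonnegative supermartingales, (2) and (3) each fail with probability at most $e^{-\ell}$. For a given $S$, (4) fails with probability at most $e^{-\ell-D(S)}$, and $\sum_Se^{-D(S)}\le\prod_u(1+\pi(u)/2)\le2$. The total failure probability is at most $(2nT+4J)e^{-\ell}\le1/T$.

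From now on we assume (1)–(4) and argue deterministically.

**Claim 1.** *If $b$ is a test at level $j$ and $\Delta_t(a)\le\epsilon_j$ throughout $b$, then $a\in Y_t$ throughout $b$.*

We use induction on $j$. Let $t\in b$ and $i<j_t$, so that $i<j$. Level $i$ began a test in the first round of $b$ and is not testing at time $t$. Its current guess therefore comes from a complete test $b'\subseteq b$. By induction, $a\in Y_{b'}$. By (1), $g_i(a)\le\epsilon_j+\epsilon_i/16\le\epsilon_i/2$. So level $i$ does not discard $a$, which proves the claim.

**Claim 2.** *If a complete test $b$ at scale $\epsilon$ lies in an $\epsilon$-calm interval $I$, its guess satisfies $\|g-\gamma_s\|_\infty\le\epsilon/8$ for all $s\in I$.*

Put $\theta=\epsilon/32$, and let $\bar p^*$ be the average over $b$ of the best click probability. An arm that is optimal in some round of $b$ has suboptimality at most $\theta$ throughout $b$, so it lies in $Y_b$ by Claim 1. Hence $\max_{Y_b}\hat p\in[\bar p^*-2\theta,\bar p^*+\theta]$, and

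$$|g(a)-\min(\epsilon,\bar\Delta(a))|\le3\theta\qquad\text{for }a\in Y_b.$$

If $\Delta_t(a)\le\epsilon$ throughout $b$, then $a\in Y_b$, and $\bar\Delta(a)=\bar\gamma(a)$ is within $\theta$ of $\gamma_s(a)$. Otherwise $\gamma_t(a)=\epsilon$ for some $t\in b$. Then $\gamma_s(a)$, $\min(\epsilon,\bar\Delta(a))$ and the default value $\epsilon$ all lie in $[\epsilon-\theta,\epsilon]$. In every case the error is at most $4\theta$, as claimed.

Call level $j$ *wrong* in round $t$ if it is not testing and $\|g_j-\gamma_t\|_\infty>3\epsilon_j/8$, with $\gamma_t$ taken at scale $\epsilon_j$.

**Claim 3.** *Let $j$ be the smallest level that is testing or wrong in round $t$. Then $\Delta_t(i_t)\le4\epsilon_j$. In particular, $\Delta_t(i_t)=0$ if $j>j^*$.*

The case $j=1$ is trivial. Otherwise every level below $j$ retains the optimal arms, so none of these levels is skipped. Thus $g_{j-1}(i_t)\le\epsilon_{j-1}/2$. It follows that $\min(\Delta_t(i_t),\epsilon_{j-1})\le\frac78\epsilon_{j-1}$, so $\Delta_t(i_t)<\epsilon_{j-1}=4\epsilon_j$. If $j>j^*$, this is less than $\Delta$. The claim follows.

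Let $B_j$ be the number of blocks in which level $j$ makes a call or is wrong in some round. Note that $B_j=0$ if $M_j\ge T$.

**Claim 4.** *For every level $j$ and every $S$,*

$$B_j=O\Big(F(S)+\mathrm{Stale}_{\epsilon_j}(S)/M_j+\sqrt{N_j(D(S)+\ell)}\Big).$$

We drop $j$ and $S$ from the notation. If $N<\ell$, then $B\le N\le\sqrt{N\ell}$. So assume $N\ge\ell$ and put $N'=N+\ell\le2N$. Let $K_b$ be the number of misses before block $b$, and let $K$ be the final number. Define

$$\Phi=\sqrt{N'(K+\ell)},\qquad q_{\max}=\Phi/N',$$

so that $q_b\le q_{\max}$ for all $b$.

*Dirty blocks.* Let $G$ be their number. At most $F$ blocks contain a firing of $S$. On every other dirty block, $\sigma_S$ is constant and the last round is stale. There are at most $F+1$ maximal runs on which $\sigma_S$ is constant, and the stale rounds form a suffix of each. So such a block either contains the first stale round of its run or is entirely stale. Allowing for one incomplete block,

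$$G\le2F+2+\mathrm{Stale}/M.\tag{5}$$

*Alarms and exposed blocks.* The total weight starts at no more than 1. A miss adds less than 1, and an alarm in block $b$ removes at least $q_b/2$. Hence the sum of $q_{b'}$ over alarms $b'\le b$ is at most $2(1+K_b)$.

By Claim 2, heads in an exposed block produces a miss. So by (2), the sum of $q_{b'}$ over exposed blocks $b'\le b$ is at most $2(K_b+1)+2\ell$. Let $s_b$ be the total of these two sums. Since $\ell\ge2$,

$$s_b\le4(K_b+\ell)=4N'q_b^2 .$$

Thus $1\le2\sqrt{N'}\,q_b/\sqrt{s_b}$ for each alarm or exposed block. Over these blocks, $\sum q_b/\sqrt{s_b}\le2\max_b\sqrt{s_b}\le4\sqrt{K+\ell}$. So there are at most $8\Phi$ of them.

By (3), there are at most $2Nq_{\max}+\ell\le3\Phi$ audits. A block with a wrong round is exposed, dirty or incomplete. Therefore

$$B\le11\Phi+G+1.\tag{6}$$

*Misses.* Consider a miss in block $b=[t,e]$, and let the previous test at this level begin in round $t'$. The saved set $P'$ consists of the triggers that fired in $(t',t]$.

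Suppose $P'\cap S=\emptyset$. Then $[\sigma_S(t),e]$ contains both tests. If it were calm, Claim 2 would put the two guesses within $\epsilon/4$ of each other. So $b$ is dirty, and by (4) there are at most $2q_{\max}G+D+\ell$ such misses.

Every other miss doubles the weight of some $u\in S$. Weights never exceed 2, since only weights below 1 are doubled. An alarm that charges $u$ multiplies its weight by $1-q_b/2\ge2^{-q_{\max}}$, and there is at most one such alarm per firing of $u$. Hence $u$ is doubled at most $\log_2(2/\pi(u))+q_{\max}F(\{u\})$ times. Altogether,

$$K+\ell\le2(D+\ell)+q_{\max}(F+2G).$$

Multiplying by $N'$ gives $\Phi^2\le2N'(D+\ell)+\Phi(F+2G)$, and so

$$\Phi\le\sqrt{2N'(D+\ell)}+F+2G.$$

Together with (5) and (6), this proves Claim 4.

It remains to sum over levels. After its first block, level $i$ tests only when some level $j\ge i$ makes a call. By Claim 3,

$$R\le\sum_{i\le j^*}4\epsilon_i\Big(\min(M_i,T)+M_i\sum_{j\ge i}B_j\Big).$$

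The products $\epsilon_iM_i$ grow geometrically. Writing $i(j)=\min(j,j^*)$, we get

$$R\le4\sum_{i\le j^*}\epsilon_i\min(M_i,T)+6\sum_{j\le J}\epsilon_{i(j)}M_{i(j)}B_j.\tag{7}$$

Each term of the first sum is at most $\sqrt{\epsilon_i^2M_iT}=O(\sqrt{n\ell T})$.

For the second sum, fix $j$ with $M_j<T$ and let $i=i(j)$. Then $N_j\le2T/M_i$. We also have $\mathrm{Stale}_{\epsilon_j}=\mathrm{Stale}_{\epsilon_i}$. Indeed, if $j>j^*$ then both scales are below $\Delta$, and at such scales an interval is calm exactly when its set of optimal arms is constant. Claim 4 now gives, for every $S$,

$$\epsilon_iM_iB_j=O\Big(\frac{n\ell}{\epsilon_i}F(S)+\epsilon_i\mathrm{Stale}_{\epsilon_i}(S)+\sqrt{n\ell T(D(S)+\ell)}\Big)=O\big(\ell\,\mathrm{Cost}_{\epsilon_i}(S)\big).$$

Summing over the $J$ levels proves the theorem. ∎

## 5 Imperfect Classifiers

From now on $U$ includes $T$ *clock triggers*. The $t$-th fires only in round $t$ and has prior $1/(2T)$. They allow the set $S$ to cover events that no context announces. Their firings are paid for through the following inequality, valid for all $S$ and $m\ge0$:

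$$\min\big(\mathrm{Cost}_\epsilon(S),\mathrm{Cost}_\epsilon(\emptyset)\big)\le\frac n\epsilon\,(F(S)-m)_++\epsilon\,\mathrm{Stale}_\epsilon(S)+2\sqrt{nT(1+D(S)+m)}.\tag{8}$$

To see this, use $S$ if $nm/\epsilon\le\sqrt{nTm}$. Otherwise $\epsilon T\le\sqrt{nTm}$, and $\mathrm{Cost}_\epsilon(\emptyset)\le\epsilon T+\sqrt{nT}$. In particular, the clocks alone guarantee regret $\tilde O(\sqrt{nT(k+1)})$, however misleading the other triggers are.

Let $\mathcal F$ be a class of functions $\mathcal X\to\{-1,+1\}$. Consider complete binary trees with a context at each internal node and outgoing edges labeled $\pm1$. A tree is *shattered* if every path from the root agrees with some $f\in\mathcal F$. The *Littlestone dimension* $d$ is the largest depth of a shattered tree. Littlestone [13] gave a deterministic online learner that makes at most $d$ mistakes on any sequence labeled by a member of $\mathcal F$.

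We regard $f\in\mathcal F$ as a trigger that fires when $f(x_t)=+1$, and write $F_f$ for its number of firings. For a set $E$ of events, let $\mathrm{Late}(f,E)$ count the rounds $t$ for which $(\sigma_f(t),t]$ contains an event outside $E$. This is at most the total delay from those events to the next firing of $f$, or to the horizon.

**Theorem 2.** *Let $\mathcal F$ have Littlestone dimension $d$. With suitable triggers, with probability at least $1-2/T$, BWT satisfies*

$$R\le\tilde O\Big(\frac n\Delta F_f+\mathrm{Late}(f,E)+\sqrt{nT(1+d+|E|)}\Big)$$

*simultaneously for all $f\in\mathcal F$ and all sets $E$ of events. If the contexts are drawn i.i.d. before play, the same holds with $d$ equal to the VC dimension.*

Taking $E$ to be the false negatives of $f$ gives the bound in the introduction.

*Proof.* We use the experts of Ben-David, Pál and Shalev-Shwartz [6]. For each set of at most $d$ rounds, run Littlestone's learner, reverse its prediction in those rounds, and feed it the resulting predictions as labels. The corresponding trigger fires on the positive predictions. There are at most $(T+1)^d$ such triggers, and we divide prior mass $1/2$ equally among them.

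For every $f$, one trigger reproduces $f$ on the observed contexts: the one that reverses exactly the learner's mistakes on the labels of $f$. Let $S$ consist of this trigger and the clocks of $E$. Then $F(S)=F_f+|E|$, $\mathrm{Stale}_\epsilon(S)\le\mathrm{Late}(f,E)$, and $D(S)=\tilde O(1+d+|E|)$. Apply Theorem 1 and (8) with $m=|E|$.

For i.i.d. contexts we use a cover built from past samples, in the spirit of [19]. At each time $2^r<T$, list the labelings that $\mathcal F$ induces on $x_1,\dots,x_{2^r}$. By Sauer's lemma there are at most $(T+1)^d$. Choose a concept for each. Trigger $(r,c)$ follows the $c$-th concept, if there is one, during $(2^r,2^{r+1}]$ and is otherwise silent. These triggers share prior mass $1/2$ equally.

Condition on the multiset of the first $\min(2^{r+1},T)$ contexts. Their order is uniform, and pairs of concepts have at most $(T+1)^{2d}$ distinct disagreement sets on them. A set of size at least $y$ avoids the first $2^r$ positions with probability at most $2^{-y}$. Take $y=\lceil(2d+2)\log_2(T+1)\rceil$. With probability at least $1-1/T$, for every $r$, any two concepts that agree up to time $2^r$ disagree fewer than $y$ times in $(2^r,2^{r+1}]$.

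Thus every $f$ is reproduced, outside $\tilde O(1+d)$ rounds, by a union of $O(\log T)$ triggers. Add the clocks of those rounds and of $E$, and apply (8) with $m=\tilde O(1+d)+|E|$. ∎

*Remark.* The first construction needs only a mistake bound. For hyperplanes with margin $\delta$ on contexts in the unit ball, the Perceptron gives $d=O(1/\delta^2)$ in any dimension. The diameter bound in [17] is exponential in the dimension.

## 6 Upper and Lower Bounds

### 6.1 Probabilistic contexts

A *hazard sequence* is a vector $\lambda\in[0,1]^T$ with $\lambda_1=1$. The first coordinate reflects that the arms are initially unknown. A random instance is *admissible* for $\lambda$ if its positive suboptimalities are at least $\Delta$ and each round $t$ is an event with probability at most $\lambda_t$. The events may be dependent and of any size. Define

$$R^*(\lambda)=\inf_{\text{algorithms}}\ \sup_{\text{admissible instances}}\mathbb E[R],$$

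where the algorithms may know $\Delta$ and all of $\lambda$ in advance.

Put $\Lambda(s,t)=\min(1,\sum_{s<r\le t}\lambda_r)$. A *schedule* is a set $A$ of rounds, which we also regard as a trigger. Let

$$V_\epsilon(\lambda,A)=\frac n\epsilon|A|+\epsilon\sum_{t\le T}\Lambda(\sigma_A(t),t),\qquad V(\lambda)=\max_{\Delta\le\epsilon\le1/4}\ \min_A\ V_\epsilon(\lambda,A).$$

**Theorem 3.** *For every hazard sequence,*

$$2^{-15}\,V(\lambda)\le R^*(\lambda)\le O(\log^2(nT))\,V(\lambda).$$

The lower bound uses the following *redraw instance* with parameter $\epsilon\le1/4$. Number the arms $0,\dots,n-1$. A hidden state starts at $z_0=0$ and is redrawn in round $t$ with probability $\lambda_t$, independently across rounds. A redraw gives 0 with probability $1/2$, and a uniform nonzero arm otherwise. Set $p_t(0)=\frac12$. For $a\ne0$, set $p_t(a)=\frac12+\epsilon$ if $z_t=a$, and $p_t(a)=\frac12-\epsilon$ otherwise. Every arm other than $z_t$ has suboptimality at least $\epsilon$.

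Write $W(s,e)=\sum_{s<t\le e}\Lambda(s,t)$.

**Claim 5.** *For any $\lambda\in[0,1]^T$, every algorithm has expected regret at least $2^{-14}\epsilon\min(W(s,e),n/\epsilon^2)$ during $(s,e]$ on the redraw instance. This remains true with contexts, provided that $x_1,\dots,x_e$ are determined by the redraws up to round $s$.*

*Proof.* We have $z_s=0$ with probability at least $1/2$. Condition on the algorithm's random seed and on a complete history up to round $s$ with $z_s=0$. Let $\omega=\min(W(s,e),n/\epsilon^2)$ and $\nu=\lfloor\omega/1024\rfloor+1$. Call a play of a nonzero arm in $(s,e]$ a *probe*.

Record the plays and clicks in $(s,e]$, stopping just before the click of the $\nu$-th probe if there is one. Let $\mathbb P$ be the joint law of the states $z_{s+1},\dots,z_e$ and this record. Let $\mathbb Q$ be the law under which the states have the same distribution, but clicks are generated as if the state were always 0. Under $\mathbb Q$ the record is independent of the states.

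Let $\zeta=\{t\in(s,e]:z_t\ne0\}$. Given $\zeta$, each nonzero state is uniform on $n-1$ arms. The click distributions under the two laws differ only when a probe hits the state. In that case their KL divergence is $2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2$. By the chain rule,

$$\mathrm{KL}\big(\mathbb Q(\cdot\mid\zeta)\,\big\|\,\mathbb P(\cdot\mid\zeta)\big)\le16\epsilon^2\,\frac{\nu-1}{n-1}\le\frac1{32}.$$

By Pinsker's inequality, the two laws are within total variation distance $1/8$, conditionally on any $\zeta$.

First suppose that, with $\mathbb Q$-probability at least $1/2$, there are fewer than $\nu$ probes. Given any $\zeta$, this has $\mathbb P$-probability at least $3/8$, and it forces regret at least $\epsilon(|\zeta|-\nu+1)_+$. Since $\mathbb E|\zeta|\ge\frac12(1-\exp(-1))W(s,e)\ge0.3\,\omega$, the expected regret is at least $\epsilon\omega/10$.

Otherwise, count those of the first $\nu$ probes that are made while the state is 0. Each costs $\epsilon$. Every state equals 0 with probability at least $1/2$, so the count has $\mathbb Q$-mean at least $\nu/4$. It lies in $[0,\nu]$, so its $\mathbb P$-mean is at least $\nu/8\ge2^{-13}\omega$.

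Removing the conditioning loses a factor of 2. ∎

*Proof of Theorem 3.* Define the *greedy schedule* $A_\epsilon(\lambda)=\{s_1,s_2,\dots\}$ as follows. Put $s_0=0$, and let $s_{r+1}$ be the first $e$ with $W(s_r,e)\ge n/\epsilon^2$. Whether $t\in A_\epsilon(\lambda)$ depends only on $\lambda_1,\dots,\lambda_t$.

These points cut the horizon into intervals $(s,e]$. Each interval, including the last, contributes at most $2\epsilon\min(W(s,e),n/\epsilon^2)$ to $V_\epsilon(\lambda,A_\epsilon(\lambda))$. For $\epsilon\in[\Delta,1/4]$ the redraw instance is admissible, so Claim 5 gives

$$V_\epsilon(\lambda,A_\epsilon(\lambda))\le2^{15}R^*(\lambda).\tag{9}$$

This proves the lower bound.

For the upper bound, let $i\le j^*$. Put $\epsilon_i^+=\epsilon_i$ if $\epsilon_i\ge\Delta$, and $\epsilon_i^+=4\epsilon_i$ otherwise. Then $\epsilon_i^+\in[\Delta,1/4]$ is the scale of a level, and $V_{\epsilon_i}\le4V_{\epsilon_i^+}$. So there is a schedule $A_i$ with $V_{\epsilon_i}(\lambda,A_i)\le4V(\lambda)$.

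Run BWT without weights or audits. Level $j$ calls an alarm at the start of a block exactly when $A_{i(j)}$ is pending. Claims 1–3 and inequalities (5) and (7) use only (1), so they still hold with probability at least $1-1/T$.

Consider a block $[t,e]$ of level $j$ that is not a test. The interval $[\sigma_{A_{i(j)}}(t),e]$ contains the previous test. By Claim 2, the level can be wrong in this block only if the block is dirty. With $i=i(j)$, it follows that

$$B_j\le3|A_i|+2+\mathrm{Stale}_{\epsilon_i}(A_i)/M_j.$$

A union bound over events gives $\mathbb E\,\mathrm{Stale}_\epsilon(A)\le\sum_t\Lambda(\sigma_A(t),t)$. Since $\lambda_1=1$, every schedule satisfies $V_\epsilon(\lambda,A)\ge\min(n/\epsilon,\epsilon T)$. Recalling that $B_j=0$ when $M_j\ge T$, we see that each term of (7) contributes $O(\ell V(\lambda))$ in expectation. Failure of (1) adds at most $1\le2V(\lambda)$. ∎

*Remark (slowly varying hazards).* Suppose $\lambda_2,\dots,\lambda_T$ are at most $1/n$ and constant on each of $r$ stretches. Restart at the start of each stretch and then every $\lceil\sqrt{n/\lambda_t}/\epsilon\rceil$ rounds. This gives $V=O(rn/\Delta+\sum_{t\ge2}\sqrt{n\lambda_t})$. Conversely, Claim 5 with $\epsilon=1/4$ gives regret $\Omega(n)$ on each interval of length $\lceil\sqrt{n/\lambda_t}\rceil$ within a stretch. Hence

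$$R^*(\lambda)=\tilde\Theta\Big(\sum_{t\ge2}\sqrt{n\lambda_t}\Big)$$

whenever this sum is at least $rn/\Delta$. The gain over the context-free rate $\sqrt{nT\sum_t\lambda_t}$ is the slack in the Cauchy–Schwarz inequality.

We now let the hazards be unknown. Let $\mathcal H$ be a finite class of functions $\mathcal X\to[0,1]$. For $h\in\mathcal H$, put $\lambda^h=(1,h(x_2),\dots,h(x_T))$.

**Theorem 4.** *With suitable triggers, BWT has the following guarantee. Fix any context sequence and any random instance with positive suboptimalities at least $\Delta$. Let $\mu_t$ be the probability of an event in round $t$. Then for every $h\in\mathcal H$,*

$$\mathbb E[R]\le\tilde O\left(R^*(\lambda^h)+\sqrt{nT\Big(1+\log|\mathcal H|+\sum_t(\mu_t-h(x_t))_+\Big)}\right).$$

*Proof.* Use a trigger for each greedy schedule $A_{\epsilon_j}(\lambda^h)$, with prior $1/(2J|\mathcal H|)$. These schedules can be computed online.

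Fix $h$. For the analysis, mark an event in round $t$ with probability $(1-h(x_t)/\mu_t)_+$, independently of the algorithm. Let $E$ be the set of marked events. Then $\mathbb E|E|=\sum_t(\mu_t-h(x_t))_+$, and round $t$ is an unmarked event with probability at most $h(x_t)$.

For $i\le j^*$, let $S$ consist of $A=A_{\epsilon_i^+}(\lambda^h)$ and the clocks of $E$. Round $t$ is stale for $S$ only if $(\sigma_A(t),t]$ contains an unmarked event. So (8) and Jensen's inequality give

$$\mathbb E\min_{S'}\mathrm{Cost}_{\epsilon_i}(S')\le V_{\epsilon_i}(\lambda^h,A)+\tilde O\Big(\sqrt{nT(1+\log|\mathcal H|+\mathbb E|E|)}\Big).$$

By (9), the first term is at most $2^{17}R^*(\lambda^h)$. Now bound the maximum in Theorem 1 by the sum over levels. The failure event adds at most 1. ∎

*Remark.* Not knowing the model costs about as much as $\log|\mathcal H|$ unannounced events. An infinite class can be replaced by a finite one that approximates each member from below to within $1/T$, because $R^*$ is monotone in $\lambda$. For logistic hazards with $m$ bounded features and weights, the learning term is then $\tilde O(\sqrt{nTm})$.

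### 6.2 The price of learning

With a perfect oracle, a finite class contributes only $O(\log T)$ to the regret bound of [17]. The next theorem shows that false positives alone raise this contribution to the square-root term of Theorem 2.

**Theorem 5.** *Let $\mathcal F$ be any class of Littlestone dimension at least $d+1$, where $d\ge1$. Let $\alpha\ge1$ and $T\ge2^{18}n\alpha d$. Suppose an algorithm satisfies*

$$\mathbb E[R]\le\alpha nF_f+\beta$$

*for every instance with $\Delta=1/4$ and every $f\in\mathcal F$ that has no false negatives on it. Then $\beta\ge2^{-27}\sqrt{nTd/\alpha}$.*

*Proof.* Set

$$L=\Big\lfloor2^{-9}\sqrt{T/(n\alpha d)}\Big\rfloor\ge1,\qquad\tau=\lfloor T/(dL)\rfloor,\qquad\rho=n/\tau.$$

Then $\alpha L\rho\le2\alpha ndL^2/T\le2^{-17}$. Divide the first $dL\tau$ rounds into $d$ phases, each made of $L$ intervals of length $\tau$. Use the redraw instance with $\epsilon=1/4$. The redraw probability is $\rho$ in the first round of each interval and 0 elsewhere.

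Take a shattered tree of depth $d+1$ with root $x^\circ$, and move to the negative child of the root. During a phase, show the context of the current node in the first round of each interval. Show $x^\circ$ in all other rounds. After the phase, take the positive edge if a redraw occurred in it, and the negative edge otherwise. All of this can be generated before play.

Some $f\in\mathcal F$ agrees with the resulting path. It has no false negatives. It fires $L$ times in each phase that has a redraw and never otherwise, so $\mathbb E F_f\le dL^2\rho$.

Each interval has $W=\rho\tau=n$, and its contexts are determined before it begins. By Claim 5, the expected regret is at least $2^{-16}ndL$. Averaging the assumed guarantee over the instance gives

$$\beta\ge ndL\,(2^{-16}-\alpha L\rho)\ge2^{-17}ndL\ge2^{-27}\sqrt{nTd/\alpha}.\qquad∎$$

*Remark.* The same instances show that the learning term in Theorem 4 is necessary in the worst case. Let $\mathcal H$ consist of the indicators $h=\mathbf 1\{f=+1\}$ of the $2^d$ concepts used above. For every realization, $\mu_t\le h(x_t)$, and Theorem 3 gives $R^*(\lambda^h)=\tilde O(n(F_f+1))$. So for large $T$, a guarantee that is within a polylogarithmic factor of $R^*$ needs an additive term $\tilde\Omega(\sqrt{nT\log|\mathcal H|})$. This holds already for $|\mathcal H|=2$.

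## 7 Future Work

BWT is efficient in the number of triggers, but Theorem 2 uses about $T^d$ of them. It is open which concept classes admit the same regret in polynomial time. We have not optimized the constants or the logarithmic factors, and we have not tested the algorithm on search traffic.

Two statistical questions remain. One is whether $n/\Delta$ can be replaced by the suboptimalities actually present at each restart. The other concerns signals that arrive after the event. Theorems 1 and 2 apply to such signals, but Theorem 3 characterizes the optimal regret only for forecasts about the current round.
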